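# Scoutron: Vanishing Regret for Online Kernel Classification on a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples an online kernel classifier must store to predict as well as the best large-margin hypothesis. Existing budgeted algorithms are compared with the hinge loss. The bound of Ahpatron exceeds that loss by a factor $1+O(U/\sqrt B)$, where $B$ is the budget and $U$ bounds the norm of the competitor. We show that, on any sequence fixed in advance, a randomized learner can avoid this trade-off and compete with the *number* of margin errors.

Our algorithm, Scoutron, stores $O(U^2)$ examples, however long the sequence is. If a competitor has $K$ margin errors, Scoutron makes at most $K+K^{1-\Omega(1/U^2)}$ mistakes in expectation, plus a term depending only on $U$. We also determine the exact threshold: vanishing regret is possible if and only if $B\ge\lfloor U^2\rfloor$. Finally, under the randomized Exponential Time Hypothesis, the exponent $1-\Theta(1/U^2)$ is optimal for polynomial-time proper learners, even with an unlimited budget.

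## 1 Introduction

An online kernel classifier receives examples $(\mathbf x_t,y_t)$, $t=1,\dots,T$, and predicts with hypotheses from a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Each hypothesis is a combination of stored examples, and each stored example costs one kernel evaluation per round. A budgeted algorithm stores at most $B$ examples.

Let $M_T$ be the set of rounds with a mistake, $\mathbb H=\{f\in\mathcal H:\|f\|_{\mathcal H}\le U\}$, and $L_T(f)$ the cumulative hinge loss. For $f\in\mathbb H$ and $U$ of order $\sqrt{B/\ln B}$, Forgetron (Dekel, Shalev-Shwartz, and Singer 2008) makes $O(L_T(f)+U^2)$ mistakes. For $U\le\sqrt B/4$, Ahpatron (Liao et al. 2023) guarantees
$$
|M_T|\le L_T(f)+O\Big(\frac{U}{\sqrt B}L_T(f)+U\sqrt B\Big).\tag{1}
$$
Liao et al. ask how prediction quality depends on the budget, and they leave this trade-off for further study.

Without a budget, a stronger kind of guarantee is available. Let
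$$
K_T(f)=|\{t\le T: y_tf(\mathbf x_t)<1\}|
$$
count the margin errors of $f$. The randomized algorithm of Ben-David, Pál, and Shalev-Shwartz (2009) satisfies
$$
\mathbb E|M_T|\le K_T(f)+O(U\sqrt{T\ln T}).\tag{2}
$$
It stores every example and runs $T^{O(U^2)}$ experts.

Two gaps separate (1) from (2). First, for fixed $B$, the overhead in (1) is proportional to the loss. Second, a single outlier adds $1$ to $K_T(f)$, but it can add $1+U$ to $L_T(f)$. This leads to our question: *can a learner on a fixed budget achieve vanishing regret with respect to the number of margin errors?* We prove that it can, and we identify the smallest sufficient budget.

### 1.1 Main Results

**Mistake Bound of Scoutron.** With budget $O(U^2)$, and without knowing $T$, Scoutron guarantees for all $f\in\mathbb H$ that
$$
\mathbb E|M_T|\le K_T(f)+K_T(f)^{1-c/U^2}+(2U)^{CU^2},
$$
where $c,C>0$ are absolute constants (Theorem 1).

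**The Exact Budget Threshold.** If $U<\sqrt{B+1}$, budget $B$ suffices for $K_T(f)+o(T)$ expected mistakes. If $U\ge\sqrt{B+1}$, linear regret is unavoidable (Theorem 2). The negative half is the classical obstruction of Dekel et al. The positive half shows that arbitrary label noise creates no further obstruction.

**Optimality of the Exponent.** Under the randomized Exponential Time Hypothesis (ETH), no polynomial-time proper learner has regret $T^{1-\omega(1/U^2)}$, whatever its budget (Theorem 3).

### 1.2 Related Work

The RBP algorithm (Cesa-Bianchi and Gentile 2006) also uses randomization against a fixed sequence, but its bound is in terms of the hinge loss. Guessing the rounds on which a Perceptron should update is an idea from agnostic learning (Ben-David, Pál, and Shalev-Shwartz 2009; Diakonikolas, Kane, and Manurangsi 2020). We use it to generate experts.

Prediction with $n$ experts under a memory limit was studied by Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023). The last paper obtains regret $\tilde O(\sqrt{nT})$ in polylogarithmic space and asks about structured classes. That bound is vacuous for the $T^{\Theta(U^2)}$ experts behind (2), and the number of retained experts grows with $T$. We borrow two ideas from Peng and Zhang: counting the times at which a good expert would never be evicted, and running one learner on the residual of another. Asi et al. (2026) follow only polylogarithmically many experts but observe all of them. Their analysis, like ours, uses gains over the benchmark to pay for other losses.

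Closest to our subroutine Select is the hidden bandit algorithm of Feige, Koren, and Tennenholtz (2014). It holds one arm, finds a good arm with probability $p$ per switch, and has regret $O(T\ln\ln T/(\sqrt p\ln^{1/4}T))$. We adopt its use of performance thresholds and its observation that a bounded sequence is nearly constant at most scales. Our main theorem needs polynomially small $p$ and polynomially small average regret, which that bound does not provide.

## 2 Problem Setting and Preliminaries

### 2.1 Notations

The kernel $\kappa$ satisfies $\kappa(\mathbf x,\mathbf x)\le1$, labels lie in $\{-1,1\}$, and $U\ge1$. We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. An example is *clean* for $f$ if $yf(\mathbf x)\ge1$. Throughout, $N$ is an integer larger than a suitable absolute constant, and $\lambda=\ln N$.

### 2.2 Budgeted Online Kernel Learning

The sequence of examples is arbitrary but does not depend on the learner's coins. A learner with budget $B$ keeps an active set of at most $B$ past examples. It accesses instances only through kernel values among the current and stored instances, and it may keep numerical counters. It is *proper* if it chooses $f_t\in\mathcal H$ before seeing $\mathbf x_t$ and predicts $\mathrm{sign}(f_t(\mathbf x_t))$. Its regret is $\mathbb E|M_T|-\min_{f\in\mathbb H}K_T(f)$.

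Our learners are proper. Their counters are computed from error counts and coins alone, so they do not encode instances.

### 2.3 Perceptron and Aggregation

**Fact 1** (Novikoff 1962). *Let $\beta\in\{0,1\}$. Starting from $g=0$, make $k$ updates $g\leftarrow g+y\kappa(\mathbf x,\cdot)$, each when $yg(\mathbf x)\le\beta$. Then $\|g\|_{\mathcal H}^2\le(1+2\beta)k$. If all $k$ examples are clean for $f$, then $k\le(1+2\beta)\|f\|_{\mathcal H}^2$.*

Indeed, an update adds at most $1+2\beta$ to $\|g\|_{\mathcal H}^2$, and a clean update adds at least $1$ to $\langle g,f\rangle_{\mathcal H}$.

**Fact 2** (Littlestone and Warmuth 1994). *Randomized weighted majority on $k$ predictors, with parameter $\varepsilon\le1/2$, makes at most $(1+\varepsilon)m+(\ln k)/\varepsilon$ expected mistakes if some predictor makes $m$ mistakes.*

**Fact 3** (Auer et al. 2002). *For $k$ arms and $n$ rounds of rewards in $[0,1]$ fixed in advance, Exp3 has expected regret at most $3\sqrt{nk\ln k}$.*

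## 3 LRP

Our experts are copies of a Lazy Random Perceptron (LRP). Cut the sequence into at most $n$ consecutive *cells*, independently of the learner's coins, and let $H=1+\ln n$. Fix an integer $w$.

An expert $e$ of type $\mathrm{LRP}(\beta,d)$ starts at the beginning of a cell with $g=0$. An *error* of $e$ is a round with $yg(\mathbf x)\le\beta$, so every mistake is an error. Only the first $w$ errors in each cell are *counted*. At a counted error in the $j$-th cell of its life, the expert makes a Perceptron update with probability
$$
q_j=\frac1{2wjH},
$$
unless it has already made $d$ updates. It therefore stores at most $d$ examples. The choice $\beta=1$ gives an aggressive update, as in the AVP algorithm of Liao et al.

Let $\ell_i(e)$ be the number of counted errors in cell $i$, divided by $w$. For $f\in\mathcal H$, let $\ell_i(f)=\min\{1,k_i/w\}$, where $k_i$ is the number of margin errors of $f$ in cell $i$.

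**Lemma 1.** *Let $(1+2\beta)\|f\|_{\mathcal H}^2<d+1$, $0<\varepsilon\le1$, and $w\ge2d/\varepsilon$. With probability at least $\frac12(\frac{\varepsilon}{4dH})^d$, an expert started at cell $s$ satisfies*
$$
\sum_{i=s}^u(\ell_i(e)-\ell_i(f))_+\le\varepsilon(u-s+1)\qquad\text{for all }u\ge s.
$$

Thus a good expert can be created at any time, but only with small probability. We must exploit this while holding only a constant number of experts.

## 4 Scoutron

### 4.1 Pools and Slots

The subroutines work in the following abstract model. At the start of any *step* $s$, we may draw an expert $e$ from a *pool*. It has gains $r_i(e)\in[0,1]$ for $i\ge s$, whose joint law depends only on $s$. Draws are independent.

A *slot* holds at most one expert. It receives that expert's gain, which it observes at the end of the step. An empty slot gains $0$. A dropped expert cannot be recovered.

Let $\rho=(\rho_i)$ be an unknown target sequence in $[0,1]$. A draw at step $s$ is *$\varepsilon$-good* if
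$$
\sum_{i=s}^u(\rho_i-r_i(e))_+\le\varepsilon(u-s+1)\qquad\text{for all }u\ge s.
$$
The pool is *$\varepsilon$-rich for $\rho$* if every draw is $\varepsilon$-good with probability at least $1/N$. Richness is preserved when steps are averaged in groups of equal size. It is also preserved when gains and target are replaced by $(r_i-c_i)_+$ and $(\rho_i-c_i)_+$, for fixed $c_i\ge0$.

Two subroutines use trees. Given a constant $A$, let $h$ be the least integer such that $b=h^A$ and $n_0=b^h$ satisfy $n_0\ge N^8$. For large $N$,
$$
n_0\le N^9,\qquad h=\Theta(\lambda/\ln\lambda).
$$
Each successive group of $n_0$ steps forms the leaves of a $b$-ary tree of height $h$. We identify a node with its interval of steps.

A recursive procedure on a node starts with an empty slot, uses fresh coins, and returns the final content of the slot. On a leaf, it draws an expert. To *skip* at a node means to call the procedure on a uniformly random child and hold the result until the node ends.

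### 4.2 Four Subroutines

**Probe** (one slot, $A=16$). In each tree, choose a height uniformly from $[h]$ and run Search on every node of that height.

On an internal node $I$, Search skips with probability $1/2$. Otherwise it chooses $o\in[h^3]$ and $j\in[h^2]$ uniformly and sets $\theta=2^{-j}|I|/b$. It then visits, in order, the children with index congruent to $o$ modulo $h^3$. At each, it calls Search and holds the result for the next $h^3-1$ children, or until $I$ ends. If the gain during this test is at least $\theta$, the expert is *accepted*. An accepted expert is held until $I$ ends, and no more calls are made.

**Select** (one slot, $A=1040$). Select is called on the root of each tree. Let $\xi=b^{-1/20}=h^{-52}$ and $\Theta=\{\xi,2\xi,\dots,1\}\cup\{2\}$. Split the children of an internal node into $\sqrt b$ consecutive *epochs* of $\sqrt b$ children.

For $\theta\in\Theta$, *rule $\theta$* processes an epoch, starting with no expert on trial. At each child it acts as follows.

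- If no expert is on trial, it calls Select on the child, and puts the result on trial with probability $\xi$.
- Otherwise it holds the expert through the child. It then drops the expert if its mean gain per step since the trial began is below $\theta$.

On an internal node, Select uses one of three modes.

1. With probability $1-2\xi$, Exp3 chooses a rule for each epoch. The reward is the mean gain in that epoch.
2. With probability $\xi$, it skips.
3. With probability $\xi$, it runs a uniformly random rule on one uniformly random epoch. The expert on trial at the end of the epoch is held until the node ends.

**Track** (201 slots, $N^{21}$ steps, parameter $\varepsilon$). Cut the steps into *frames* of $W=N^{10}$ steps, and let $R=\lambda^{24}$. One slot runs a fresh Probe in each frame $j$ and obtains mean gain $p_j$.

Group the frames into *ticks*: a tick ends as soon as the sum of $p_j+\varepsilon$ over its frames reaches $1$. The gain of an expert in a tick is
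$$
\tilde r(e)=\min\Big\{1,\frac1{RW}\sum_{i\in\text{tick}}r_i(e)\Big\}.
$$
Slots $1,\dots,200$ run Select with ticks as steps. Slot $k$ uses the gains $(\tilde r(e)-c)_+$, where $c$ is the largest tick gain among slots $1,\dots,k-1$, and $c=0$ for $k=1$.

**Guide** (one slot, at most $2^k$ steps). This subroutine observes costs $z_i\in[0,1]$ instead of gains. It draws an expert whenever its slot is empty and gives the expert credit $2$. At the end of a step, the expert is dropped if its cumulative cost exceeds its total credit. If it survives the last step of the left half of a dyadic subinterval of $[2^k]$, its credit grows by the number of draws made in that left half.

### 4.3 The Algorithm

A *base Perceptron* runs throughout. It updates on mistakes, but resets to zero at every $(\lfloor U^2\rfloor+1)$-th mistake. Its mistakes serve as a clock. For a given $N$, time is organized as follows.

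| Unit | Length |
|---|---|
| cell | $N$ mistakes of the base Perceptron |
| segment | $N^{21}$ cells |
| block | $N$ segments |
| window | $N^{10}$ blocks |
| phase | $N^2$ windows |

All LRP experts use $w=N$ and $n=N^{34}$. We write $\bar\ell_I$ for the mean of $\ell_i$ over the cells of an interval $I$.

**Algorithm 1: Scoutron.** Start with $N=\lceil(2U)^{C_0U^2}\rceil$, where $C_0$ is a large absolute constant. After each phase, discard all LRP experts and double $N$. In a phase, set $\varepsilon=N^{-1/(100U^2)}$ and run the following concurrently.

1. Run Guide with windows as steps and $\mathrm{LRP}(1,\lfloor3U^2\rfloor)$ experts. Call its current expert $G$.
2. In each window, run Probe with blocks $I$ as steps, $\mathrm{LRP}(1,\lfloor3U^2\rfloor)$ experts, and gains $(\bar\ell_I(G)-\bar\ell_I(e))_+$. The mean gain of Probe is the cost of the window for Guide.
3. In each segment, run Track with cells as steps, $\mathrm{LRP}(0,\lfloor9U^2\rfloor)$ experts, and gains $(\ell_i(G)-\ell_i(e))_+$.
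4. In each cell, predict with a fresh copy of randomized weighted majority with parameter $\varepsilon$, run on the base Perceptron and the experts held in that cell.

There are at most $204$ predictors at any time, and together they store at most $(1+2\cdot3+201\cdot9)U^2<2000U^2$ examples. A round takes $O(U^2)$ kernel evaluations. The number of counters and the remaining work per round are $\mathrm{poly}(U,\ln T)$.

## 5 Theoretical Analysis

The next four lemmas give the guarantees of the subroutines. All proofs follow the references.

**Lemma 2** (Probe). *If the pool is $\varepsilon$-rich for $\rho$ and $\varepsilon\ge N^{-1/40}$, the expected gain of Probe in $n$ steps is at least*
$$
\lambda^{-22}\sum_i\rho_i-\varepsilon n-N^9.
$$

**Lemma 3** (Select). *If the pool is $\lambda^{-51}$-rich for $\rho$, the expected gain of Select in $n$ steps is at least*
$$
(1-\lambda^{-1/4})\sum_i\rho_i-\lambda^{-50}n-N^9.
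$$

**Lemma 4** (Track). *Let $n=N^{21}$ and $N^{-1/80}\le\varepsilon\le\lambda^{-51}$, and let the pool be $\varepsilon^2$-rich for $\rho$. If $r_i^{\max}$ is the largest gain among the slots of Track at step $i$, then*
$$
\mathbb E\sum_ir_i^{\max}\ge(1-\lambda^{-25})\sum_i\rho_i-3\varepsilon n.
$$

**Lemma 5** (Guide). *Fix $v_i\in[0,2]$. Call a draw at step $s$ cheap if it guarantees $\sum_{i=s}^uz_i\le\sum_{i=s}^uv_i$ for as long as it is held. If every draw is cheap with probability at least $1/N$ given the past, then*
$$
\mathbb E\sum_iz_i\le(k+3)\Big(N+k\sum_iv_i\Big).
$$

**Theorem 1** (Mistake Bound). *There is an absolute constant $C$ with the following property. For every $U\ge1$, Scoutron stores fewer than $2000U^2$ examples, and for every sequence and every $f\in\mathbb H$,*
$$
\mathbb E|M_T|\le K_T(f)+K_T(f)^{1-\frac1{4000U^2}}+(2U)^{CU^2}.
$$

Each of Lemmas 2–5 is accurate only to a power of $\ln N$, yet Theorem 1 has a polynomial rate. To see why, consider a stronger benchmark that may choose a new hypothesis of norm at most $3U$ in every segment. Let $\Delta$ be its advantage over $f$.

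An expert that imitates $f$ can be beaten in step 2 only by about $\Delta$. Guide therefore stays within about $\lambda^{25}\Delta$ of the stronger benchmark. Track closes all but a $\lambda^{-25}$ fraction of this gap. What remains is $\Delta$, which the advantage of the stronger benchmark pays for.

### 5.1 Comparison with Previous Results

For $s>1$ we have $K_T(sf)\le L_T(f)/(1-1/s)$. Given a budget $B$, run Scoutron with radius $V=\sqrt{B/2000}$. If $\|f\|_{\mathcal H}\le U\le V/2$, taking $s=V/U$ gives
$$
\mathbb E|M_T|\le L_T(f)+O\Big(\frac U{\sqrt B}L_T(f)\Big)+o(L_T(f))
$$
for fixed $B$. Thus Theorem 1 recovers the leading terms of (1).

It can also be much stronger. Take the linear kernel on $\mathbb R$. Let $y_tx_t=-1$ on a $1/(U+1)$ fraction of the rounds and $y_tx_t=1/U$ on the rest. Then $\sum_ty_tx_t=0$, so $L_T(f)\ge T$ for every $f$, and (1) is vacuous. Scoutron makes at most $T/(U+1)+o(T)$ expected mistakes.

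Ahpatron keeps two advantages: it is deterministic, and its additive term is small. Our constants are very large, and we make no claim of practical superiority.

### 5.2 A Refined Result

A single copy of Select attains the smallest possible budget, at a slower rate.

**Theorem 2** (Budget Threshold). *Let $B\ge1$.*

1. *For an absolute constant $C$ and every $T\ge(2B)^{CB}$, there is a proper learner with budget $B$ such that, for every sequence and every $f$ with $\|f\|_{\mathcal H}<\sqrt{B+1}$,*
$$
\mathbb E|M_T|\le K_T(f)+\frac{CT}{\ln^{1/4}T}.
$$
2. *For the linear kernel on $\mathbb R^{B+1}$ and every learner with budget $B$, there are a sequence and an $f$ of norm $\sqrt{B+1}$ such that $K_T(f)=0$ and $\mathbb E|M_T|\ge T/(2B+2)$.*

*Hence regret $o(T)$ is achievable for all kernels if and only if $B\ge\lfloor U^2\rfloor$.*

**Remark 1.** Randomization is necessary. On a single repeated instance with $\kappa(\mathbf x,\mathbf x)=1$, a deterministic learner can be made to err in every round, while $\min_{f\in\mathbb H}K_T(f)\le T/2$.

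The active set must also be hidden from the adversary. Let $\mathbf z_i=(\mathbf e_0+\mathbf e_i)/\sqrt2$. An adversary who sees the active set can send, with equal probability, $(\mathbf z_i,1)$ for an unstored $i\in[B+1]$ or $(\mathbf z_j,-1)$ for a new $j>B+1$. The two cases give identical kernel values, so the learner makes $T/2$ expected mistakes. The best of the hypotheses $\sqrt2(2\mathbf e_i-\mathbf e_0)$, which have norm $\sqrt{10}$, has at most $T/2-T/(2B+2)$ expected margin errors.

### 5.3 Optimality of the Exponent

**Theorem 3.** *Assume randomized ETH. Let $\varphi\ge1$ and $0<\alpha\le1$ be computable functions with $U^2\alpha(U)\to\infty$. For the linear kernel on the unit ball of $\mathbb R^D$, no proper learner has both running time $\varphi(U)\,\mathrm{poly}(D,T)$ and regret at most $\varphi(U)T^{1-\alpha(U)}$, even with an unlimited budget.*

The proof adapts the clique reduction of Diakonikolas, Kane, and Manurangsi (2019). Thus, for efficient proper learners, storing more than $O(U^2)$ examples cannot improve the order $1/U^2$ in the exponent of Theorem 1.

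## 6 Conclusion

For randomized learners on fixed sequences, the asymptotic cost of a budget has a sharp threshold. Regret is linear below $\lfloor U^2\rfloor$ stored examples and sublinear from that point on. A constant multiple of this budget gives a polynomial rate whose exponent has the best order available to efficient proper learners, assuming randomized ETH. The optimal rate at $B=\lfloor U^2\rfloor$ remains open, as does the design of a practical algorithm with these guarantees.

## References

Asi, H.; Feldman, V.; Kale, S.; Koren, T.; Singhal, M.; and Talwar, K. 2026. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. In *COLT*.

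Cesa-Bianchi, N.; and Gentile, C. 2006. Tracking the best hyperplane with a simple budget Perceptron. In *COLT*.

Chen, J.; Huang, X.; Kanj, I. A.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8).

Dekel, O.; Shalev-Shwartz, S.; and Singer, Y. 2008. The Forgetron: A kernel-based Perceptron on a budget. *SIAM Journal on Computing*, 37(5).

Diakonikolas, I.; Kane, D. M.; and Manurangsi, P. 2019. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335.

Diakonikolas, I.; Kane, D. M.; and Manurangsi, P. 2020. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220.

Feige, U.; Koren, T.; and Tennenholtz, M. 2014. Chasing ghosts: Competing with stateful policies. arXiv:1407.7635.

Liao, Y.; Li, J.; Liao, S.; Hu, Q.; and Dang, J. 2023. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. arXiv:2312.07032.

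Littlestone, N.; and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation*, 108(2).

Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*.

Peng, B.; and Rubinstein, A. 2023. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

Peng, B.; and Zhang, F. 2023. Online prediction in sub-linear space. In *SODA*.

Srinivas, V.; Woodruff, D. P.; Xu, Z.; and Zhou, S. 2022. Memory bounds for the experts problem. In *STOC*.

## A Proof of Lemma 1

Let $\delta=\varepsilon/(4dH)$. Give a counted error in the $j$-th cell of the expert's life the weight $q_j$. In every run, the total weight is at most $\sum_{j\le n}wq_j\le1/2$.

We define *favourable* runs recursively. At the start and after each update, list the counted clean errors that would occur if no further update were made.

- If their total weight is below $\delta$, a favourable run makes no further update.
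- Otherwise, take the shortest prefix of the list with weight at least $\delta$. A favourable run makes its next update at some member of this prefix.

All updates in a favourable run are clean. After $d$ updates the list is empty, since another clean error would permit $d+1$ clean updates, contrary to Fact 1.

The probability of a run is the product of the weights of its updates, times the product of $1-q$ over its declined opportunities. The second product is at least $1/2$. By backward induction on the number of updates, the first product sums to at least $\delta^d$ over the favourable runs. So the run is favourable with probability at least $\delta^d/2$.

In a favourable run, the counted clean errors without an update form at most $d$ stretches, each of weight below $\delta$. The number of counted clean errors in the first $j$ cells is therefore at most
$$
d+d\delta/q_j=d+\varepsilon wj/2\le\varepsilon wj.
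$$
Finally, cell $i$ has at most $w\ell_i(f)$ counted errors that are not clean. Hence $w(\ell_i(e)-\ell_i(f))_+$ is at most its number of counted clean errors. ∎

## B A Technical Lemma

For Search or Select, let $a(I)$ be the probability that the procedure on node $I$ returns a good expert. Richness gives $a(I)\ge1/N$ at every leaf. Both procedures skip with probability at least $1/b$, so
$$
a(J)\le b^2a(I)\qquad\text{for every child }J\text{ of }I.\tag{3}
$$

Given a function $\Psi$ on the nodes, call a child $J$ of $I$ *heavy* if $\Psi(J)\ge(1-1/h)\Psi(I)$.

**Lemma 6.** *Let $\Psi\le1$, $\zeta>0$, $D>1$, and $D^{h/20}\ge4/\zeta$. Suppose every internal node $I$ with $\Psi(I)\ge\zeta/4$ has either*

1. *a child $J$ with $\Psi(J)\ge D\Psi(I)$, or*
2. *a heavy child $J$ with $a(J)\le b^{-1/4}a(I)$.*

*Then $\Psi(\mathrm{root})<\zeta$.*

*Proof.* Otherwise, descend from the root through such children. Since $(1-1/h)^h\ge1/4$, we have $\Psi\ge\zeta D^m/4$ at every stage, where $m$ counts the moves of the first kind so far. The descent therefore reaches a leaf, and $\Psi\le1$ forces $m\le h/20$. By (3), the leaf satisfies
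$$
a\le b^{2m-(h-m)/4}\le n_0^{-11/80}<1/N,
$$
a contradiction. ∎

## C Proof of Lemma 2

The last incomplete tree accounts for the term $N^9$, so consider one complete tree. Let $\Gamma(I)$ be the expected total gain of Search on $I$. The expected gain of Probe is $h^{-1}\sum_{I\text{ internal}}\Gamma(I)$.

Put $M=16h^5b=16h^{21}$. Define $m(I)=\rho_i$ at the leaf $I=\{i\}$. At an internal node, let $m'(I)$ be the sum of $m(J)$ over the children. Set $m(I)=m'(I)$ if $m'(I)>M\Gamma(I)$, and $m(I)=0$ otherwise. Then $m(I)\le\sum_{i\in I}\rho_i$, and telescoping gives
$$
\sum_i\rho_i-m(\mathrm{root})\le M\sum_{I\text{ internal}}\Gamma(I).\tag{4}
$$

We apply Lemma 6 with $\Psi(I)=m(I)/|I|$, $D=h$, and $\zeta=16h^3\varepsilon$. The numerical condition holds because $h^{h/20}=n_0^{1/320}\ge N^{1/40}\ge1/\varepsilon$.

Let $\psi=\Psi(I)\ge\zeta/4$, and suppose all children have $\Psi(J)<h\psi$. Their average is $\psi$, so at least $b/h^2$ of them are heavy. Call a heavy child *useful* if another heavy child occurs among the next $h^3-1$ children. The other heavy children are at least $h^3$ apart, so there are at most $b/h^3$ of them. Hence some residue class $o$ modulo $h^3$ contains at least $b/(2h^5)$ useful children.

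Choose $j$ with $\psi/4<2^{-j}\le\psi/2$. We have $j\in[h^2]$ because $\psi/4\ge N^{-1/40}$. Search uses the pair $(o,j)$ with probability $1/(2h^5)$. Condition on this event, and write $l=|I|/b$.

An acceptance yields gain at least $\theta>\psi l/4$. Also $\Gamma(I)<\psi bl/M$, since $m(I)>0$. The conditional probability of an acceptance is thus at most
$$
2h^5\Gamma(I)/\theta\le8h^5b/M=1/2.
$$
Consequently, every scheduled call is made with probability at least $1/2$.

If the call on a useful child returns a good expert, that expert gains at least
$$
(1-1/h)\psi l-\varepsilon h^3l\ge\psi l/2\ge\theta
$$
during its test. It is then accepted and returned. These events are disjoint for different children, and every call uses fresh coins. Therefore
$$
a(I)\ge\frac1{2h^5}\cdot\frac b{2h^5}\cdot\frac12\min_{J\text{ heavy}}a(J)\ge b^{1/4}\min_{J\text{ heavy}}a(J).
$$

Lemma 6 now gives $m(\mathrm{root})<\zeta n_0$. By (4), the expected gain is at least $(\sum_i\rho_i-\zeta n_0)/(16h^{22})$. This proves the claim, since $16h^{22}\le\lambda^{22}$. ∎

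## D Proof of Lemma 3

Again it suffices to consider one complete tree. Set
$$
\varepsilon=\lambda^{-51},\quad \eta=\frac{\lambda^{-1/4}}6,\quad\zeta=\frac{\lambda^{-50}}2,\quad\omega=\frac{\eta}{\ln(1/\zeta)},\quad\delta=\frac{40\ln(4/\zeta)}h.
$$
The convex function $F(x)=(1-5\eta)x+\omega x\ln x$ satisfies
$$
(1-6\eta)x-\zeta\le F(x)\le(1-5\eta)x\qquad\text{on }[0,1].
$$
Let $x_I$ be the mean of $\rho$ on $I$, and let $\gamma(I)$ be the expected mean gain of Select on $I$. Define
$$
\Psi(I)=F(x_I)-\gamma(I).
$$
The lemma follows from $\Psi(\mathrm{root})<\zeta$. We apply Lemma 6 with $D=1+\delta$, which satisfies $D^{h/20}\ge e^{\delta h/40}=4/\zeta$.

Fix an internal node with $\psi=\Psi(I)\ge\zeta/4$, and suppose all children have $\Psi(J)<(1+\delta)\psi$. Write $x=x_I\ge\psi$, and let $\mathrm{avg}$ denote the average over children. For large $N$,
$$
4\xi\le\frac{\psi}{2h}\le\delta\psi,\qquad \xi\le\eta x,\qquad2\varepsilon\le\eta x.
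$$
Choose $\theta\in\Theta\cap[(1-4\eta)x,(1-3\eta)x]$. Let $\sigma_J$ be the probability that rule $\theta$, run on the epoch of $J$, calls Select on $J$.

**Step 1: two consequences of Exp3.** Under rule $2$, every trial lasts one child, so each child is called with probability at least $1-\xi$. Under rule $\theta$, the mean gains of the children in a trial of length $k$ sum to at least $(k-1)\theta$. The expected number of trials over all epochs is at most $\xi b$.

We may draw the outcome of every rule on every epoch in advance. Fact 3 then bounds the regret of Exp3 per epoch by $3\sqrt{|\Theta|\ln|\Theta|/\sqrt b}\le\xi$. The other two modes have total probability $2\xi$. Hence
$$
\gamma(I)\ge\mathrm{avg}\,\gamma(J)-4\xi,\tag{5}
$$
$$
\gamma(I)\ge\mathrm{avg}\,[\sigma_J\gamma(J)+(1-\sigma_J)\theta]-4\xi.\tag{6}
$$

**Step 2: the target is nearly constant.** Let $Z=\mathrm{avg}\,x_J\ln(x_J/x)\ge0$. By (5),
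$$
\mathrm{avg}\,\Psi(J)\ge\psi+\omega Z-4\xi.\tag{7}
$$
Thus $Z\le2\delta\psi/\omega$. The inequality $y\ln y-y+1\ge(\sqrt y-1)^2$ gives $Z\ge\mathrm{avg}(\sqrt{x_J}-\sqrt x)^2$. Whenever $|x_J-x|\ge\eta x$, we have $(\sqrt{x_J}-\sqrt x)^2\ge\eta|x_J-x|/5$. Therefore
$$
V:=\mathrm{avg}\,(|x_J-x|-\eta x)_+\le\frac{10\delta\psi}{\omega\eta}.
$$

**Step 3: most children are called.** The choice of $\theta$ gives $F(x_J)-\theta\le(x_J-x-\eta x)_+$. By (6) and Jensen's inequality,
$$
\begin{aligned}
\psi&\le\mathrm{avg}\,[\sigma_J\Psi(J)+(1-\sigma_J)(F(x_J)-\theta)]+4\xi\\
&\le(1+\delta)\psi\,\mathrm{avg}\,\sigma_J+V+4\xi.
\end{aligned}
$$
Hence $1-\mathrm{avg}\,\sigma_J\le12\delta/(\omega\eta)$. At most a $24\delta/(\omega\eta)$ fraction of the children have $\sigma_J<1/2$.

**Step 4: most children are safe.** Call $J$ *safe* if every run of consecutive children that starts just after $J$ and stays in its epoch has mean target at least $(1-2\eta)x$.

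Scanning from left to right, cover the successors of all unsafe children by disjoint runs that violate this condition. On each such run, $x-x_J-\eta x$ averages at least $\eta x$. So the unsafe fraction is at most $V/(\eta x)\le10\delta/(\omega\eta^2)$.

Suppose a good expert is returned by a safe child and put on trial. After $k$ children of the trial, its age is at most $k+1$ children. Its mean gain in the trial is therefore at least
$$
(1-2\eta)x-\varepsilon(k+1)/k\ge\theta.
$$
It thus remains on trial until the epoch ends.

**Step 5: amplification.** Let $\phi$ be the fraction of heavy children. By (7),
$$
\Big(1-\frac1{2h}\Big)\psi\le\Big(1-\frac1h\Big)\psi+\phi\Big(\delta+\frac1h\Big)\psi.
$$
Hence $\phi\ge1/(4h\delta)=\Omega(1/\ln\lambda)$. The exceptional fractions in Steps 3 and 4 are $O(\lambda^{-1/4}\ln^3\lambda)=o(\phi)$. So at least $\xi b$ children are heavy, are safe, and have $\sigma_J\ge1/2$.

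For each such child $J$, consider the following event: Select uses mode 3 with rule $\theta$ on the epoch of $J$, calls $J$, receives a good expert, and puts it on trial. By Step 4, these events are disjoint, and each makes $I$ return a good expert. Thus
$$
a(I)\ge\xi b\cdot\xi\cdot\frac\xi2\cdot\frac1{\sqrt b}\cdot\frac12\cdot\xi\min_{J\text{ heavy}}a(J)=\frac{b^{3/10}}4\min_{J\text{ heavy}}a(J).
$$
Since $b^{3/10}/4\ge b^{1/4}$, Lemma 6 applies. ∎

## E Proof of Lemma 4

Let $\bar\rho_j$ be the mean target in frame $j$. The variables $p_j$ are independent. Lemma 2, applied with $\varepsilon^2$, gives
$$
\mathbb E[p_j+\varepsilon]\ge\lambda^{-22}\bar\rho_j.
$$

Let $\mathcal E$ be the event that $\sum_j\bar\rho_j\le R$ in every tick, including the last unfinished one. For a possible starting frame $j_0$, let $j_1$ be the first index, if any, with $\sum_{j=j_0}^{j_1}\bar\rho_j>R$. A tick starting at $j_0$ can violate $\mathcal E$ only if
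$$
\sum_{j=j_0}^{j_1-1}(p_j+\varepsilon)<1.
$$
This sum has independent terms in $[0,2]$ and mean at least $(R-1)\lambda^{-22}\ge\lambda^2/2$. The Chernoff bound and a union bound give $\Pr[\mathcal E^c]\le N^{11}e^{-\Omega(\lambda^2)}\le\varepsilon$.

Condition on a run of the Probe slot for which $\mathcal E$ holds. If $W\sum_jp_j\ge\sum_i\rho_i$, that slot alone gains enough. Otherwise, the number $m$ of complete ticks satisfies
$$
Wm\le\sum_i\rho_i+\varepsilon n.\tag{8}
$$

Give each complete tick the target $\tilde\rho=(RW)^{-1}\sum_{i\in\text{tick}}\rho_i\le1$. A tick has at most $2W/\varepsilon$ steps. The pool on ticks is therefore $(2\varepsilon/R)$-rich, and hence $\lambda^{-51}$-rich, for $\tilde\rho$.

Let $S_k$ be the sum, over complete ticks, of $\tilde\rho$ minus the largest tick gain among slots $1,\dots,k$. Then $S_0\le m$. Condition on the first $k-1$ slots and apply Lemma 3 to slot $k$, with target $(\tilde\rho-c)_+$. This target sums to at least $S_{k-1}$, and the slot's total residual gain is $S_{k-1}-S_k$. Therefore
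$$
\mathbb ES_k\le\lambda^{-1/4}\mathbb ES_{k-1}+\lambda^{-50}m+N^9.
$$
Iterating gives $\mathbb ES_{200}\le3\lambda^{-50}m+2N^9$.

The unfinished tick has total target at most $RW$. Using (8), the conditional expectation of $\sum_ir_i^{\max}$ is at least
$$
\sum_i\rho_i-RW(3\lambda^{-50}m+2N^9+1)\ge(1-\lambda^{-25})\sum_i\rho_i-2\varepsilon n.
$$
The event $\mathcal E^c$ costs at most another $\varepsilon n$. ∎

## F Proof of Lemma 5

Let $X$ be the number of draws. Each draw creates at most $k+2$ units of credit, and each expert exceeds its credit by at most $1$. Thus $\sum_iz_i\le(k+3)X$.

Extend $v$ by zeros to $[2^k]$. Write $I^-$ and $I^+$ for the halves of a dyadic interval $I$. Call a draw at step $s$ *secure* if, for every $I$ with $s\in I^-$, the number of draws in $I^-\cap[s]$ is at least $\sum_{i\in I^+}v_i$.

A given $I$ makes at most $\sum_{i\in I^+}v_i$ draws insecure. Summing over the $k$ levels, at most $k\sum_iv_i$ draws are insecure.

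The halves $I^+$ with $s\in I^-$ partition the steps after $s$. A secure draw has credit $2\ge v_s$ at birth, and receives at least $\sum_{i\in I^+}v_i$ more before each such half begins. A draw that is both secure and cheap is therefore never dropped, so there is at most one such draw.

Security is determined before the draw is made. Hence the expected number of secure draws is at most $N$, and $\mathbb EX\le N+k\sum_iv_i$. ∎

## G Proof of Theorem 1

The base Perceptron is deterministic, so the cells depend only on the sequence. Fix a phase, padding it with empty cells if it is unfinished. A bar without a subscript denotes an average over the phase.

For large $C_0$, the condition $\lambda\ge C_0U^2\ln(2U)$ implies
$$
N^{-1/100}\le\varepsilon\le(U\lambda)^{-51}.
$$
Apply Lemma 1 with $\varepsilon^2$ in place of $\varepsilon$. For both expert types, its probability bound is at least
$$
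\frac12\Big(\frac{\varepsilon^2}{36U^2H}\Big)^{9U^2}\ge\frac12\varepsilon^{27U^2}\ge\frac1N.
$$
This covers competitors of norm at most $U$ in steps 1 and 2 of the algorithm, and of norm at most $3U$ in step 3.

In each segment $S$, choose $f_S$ of norm at most $3U$ that minimizes $\sum_{i\in S}\ell_i(f_S)$. The minimum exists because this sum takes finitely many values. Put $\ell_i^\circ=\ell_i(f_S)$ for $i\in S$. For any union $I$ of segments, let
$$
\Delta_I=\bar\ell_I(f)-\bar\ell_I^\circ\ge0,
$$
and write $\Delta$ for its value on the whole phase.

**The costs of Guide are small.** An expert $e$ in step 2 makes at most $3U^2$ updates. By Fact 1, its hypothesis always has norm at most $3U$. On a segment without an update, its total loss is therefore at least that of $f_S$. If $e$ is held during a block $I$, then
$$
\bar\ell_I(e)\ge\bar\ell_I^\circ-3U^2/N\ge\bar\ell_I^\circ-\varepsilon.
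$$
So the gain of Probe in $I$ is always at most
$$
(\bar\ell_I(G)-\bar\ell_I(f))_++\Delta_I+\varepsilon.
$$
A draw of Guide that satisfies Lemma 1 for $f$ is consequently cheap for the values $v_J=\Delta_J+2\varepsilon$, where $J$ ranges over windows. Lemma 5, with $k=\lceil\log_2N^2\rceil\le3\lambda$, bounds the mean cost by
$$
\mathbb E\bar z\le10\lambda^2(\Delta+3\varepsilon).\tag{9}
$$

**Small costs imply that $G$ is accurate.** In a window $J$, condition on the past and on the coins of $G$. The pool in step 2 is $\varepsilon^2$-rich for the target $(\bar\ell_I(G)-\bar\ell_I(f))_+$. By Lemma 2, the conditional expectation of $z_J$ is at least
$$
\lambda^{-22}(\bar\ell_J(G)-\bar\ell_J(f))-\varepsilon.
$$
Averaging over windows and using (9), we obtain
$$
\mathbb E\bar\ell(G)-\bar\ell^\circ\le\Delta+\lambda^{22}(\mathbb E\bar z+\varepsilon)\le\lambda^{25}(\Delta+\varepsilon).\tag{10}
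$$

**Track closes the gap.** Steps 1 and 2 do not depend on step 3, so condition on their entire execution. In each segment $S$, Lemma 1 applied to $f_S$ shows that the pool of Track is $\varepsilon^2$-rich for $(\ell_i(G)-\ell_i^\circ)_+$.

Let $\ell_i^{\min}$ be the smallest loss among $G$ and the experts of Track. Then $r_i^{\max}=\ell_i(G)-\ell_i^{\min}$. Lemma 4 and (10) give
$$
\begin{aligned}
\mathbb E\bar\ell^{\min}
&\le\bar\ell^\circ+\lambda^{-25}\big(\mathbb E\bar\ell(G)-\bar\ell^\circ\big)+3\varepsilon\\
&\le\bar\ell^\circ+\Delta+4\varepsilon=\bar\ell(f)+4\varepsilon.
\end{aligned}\tag{11}
$$

**From losses to mistakes.** In cell $i$, some predictor makes at most $N\ell_i^{\min}$ mistakes. If $\ell_i^{\min}<1$, the minimizing expert does, and otherwise the base Perceptron does. By Fact 2, Scoutron's expected number of mistakes in the cell, given the experts, is at most
$$
N\ell_i^{\min}+\varepsilon N+(\ln204)/\varepsilon\le N(\ell_i^{\min}+2\varepsilon).
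$$
Let $Q=N^{35}$ be the number of base mistakes in a full phase. By (11), the expected number of mistakes in the phase exceeds the number of margin errors of $f$ by at most
$$
6\varepsilon Q=6Q^{1-1/(3500U^2)}.
$$

**Summing over phases.** Write $K=K_T(f)$. By Fact 1, each complete cycle of $\lfloor U^2\rfloor+1$ base mistakes contains a margin error of $f$. So the base Perceptron makes at most $2U^2(K+1)$ mistakes.

Unless the last phase is the first, its parameter thus satisfies $Q\le2^{36}U^2(K+1)$. Summing the geometric series gives
$$
\mathbb E|M_T|-K\le(2U)^{O(U^2)}+2^{39}U^2(K+1)^{1-1/(3500U^2)}.
$$
For a large absolute constant $C_1$, the last term is at most $K^{1-1/(4000U^2)}$ when $K\ge(2U)^{C_1U^2}$. Otherwise it is at most $(2U)^{O(U^2)}$. ∎

## H Proof of Theorem 2

For the upper bound, let $N=\lfloor T^{1/11}\rfloor$. Use $n=\lceil T/N\rceil$ cells of at most $w=N$ rounds. Run Select on $\mathrm{LRP}(0,B)$ experts with gains $1-\ell_i(e)$. Predict with the expert in the slot, or with the zero hypothesis if the slot is empty. At most $B$ examples are stored.

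For $T\ge(2B)^{CB}$ and large $C$, we have $N\ge2B\lambda^{51}$ and $\frac12(4BH\lambda^{51})^{-B}\ge1/N$. By Lemma 1, the pool is $\lambda^{-51}$-rich for $\rho_i=1-\ell_i(f)$ whenever $\|f\|_{\mathcal H}^2<B+1$. A cell with gain $r$ contains at most $N(1-r)$ mistakes. Lemma 3 therefore gives
$$
\mathbb E|M_T|\le K_T(f)+Nn(\lambda^{-1/4}+\lambda^{-50})+N^{10}=K_T(f)+O(T/\ln^{1/4}T).
$$

For the lower bound, we randomize the orthogonal construction of Dekel et al. Draw $i_t\in[B+1]$ and $y_t\in\{-1,1\}$ independently and uniformly, and set $\mathbf x_t=y_t\mathbf e_{i_t}$. The hypothesis $\sum_i\mathbf e_i$ has norm $\sqrt{B+1}$ and no margin errors.

With probability at least $1/(B+1)$, the instance $\mathbf x_t$ is orthogonal to every stored instance. In that case $y_t$ is independent of what the learner observes, so the learner errs with probability $1/2$. Some fixed sequence attains at least the average number of mistakes. ∎

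## I Proof of Theorem 3

Under ETH, deciding whether an $n$-vertex graph has an independent set of size $k$ cannot be done in time $g(k)n^{o(k)}$ for any computable $g$ (Chen et al. 2006). Their reduction gives the same conclusion for randomized algorithms under randomized ETH.

Given a graph, define $\mathbf z_v=(\mathbf e_v-2\mathbf e_0)/5$ for each vertex and $\mathbf z_{uv}=-\mathbf z_u-\mathbf z_v$ for each edge. These $m\le n^2$ vectors lie in the unit ball of $\mathbb R^{n+1}$. Feed the learner independent examples $(y\mathbf z,y)$, where $\mathbf z$ is uniform among these vectors and $y$ is a uniform sign. Set $U=5\sqrt{9k+1}$ and $T=\lceil(4m\varphi(U))^{1/\alpha(U)}\rceil$.

Suppose $S$ is an independent set of size $k$. The hypothesis $5(\mathbf e_0+3\sum_{v\in S}\mathbf e_v)$ has norm $U$, and it has margin errors only on the vectors $\mathbf z_v$ with $v\notin S$. The assumed regret bound gives
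$$
\mathbb E|M_T|/T\le(n-k+1/4)/m.
$$

Suppose there is no such set. Take a hypothesis $\mathbf w$ orthogonal to none of the $m$ vectors, and let $S=\{v:\langle\mathbf w,\mathbf z_v\rangle>0\}$. If $S$ spans $q$ edges, then $\mathbf w$ errs on at least $n-|S|+q$ vectors. Deleting one endpoint of each of these edges leaves an independent set, so $|S|-q\le k-1$. The error probability of $\mathbf w$ is thus at least $(n-k+1)/m$.

A zero inner product causes an error with probability $1/2$. The same bound therefore holds for every $\mathbf w$, by averaging over two small opposite generic perturbations. Since the learner is proper,
$$
\mathbb E|M_T|/T\ge(n-k+1)/m.
$$

By Hoeffding's inequality, $O(m^2)$ independent runs distinguish the two cases with probability at least $2/3$. We have $1/\alpha(U)=o(U^2)=o(k)$, so the total time is $g(k)n^{o(k)}$ for a computable $g$. This contradicts randomized ETH. ∎
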